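# Convert or Recompute: Layout Selection Against Arbitrary Redundant Executions of Bounded-Rank Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When an operator needs a tensor in a new layout, a compiler can convert the tensor or compute it again. An unrestricted execution can make this choice separately for every element on every processor, and need not use rectangular layouts at all. This paper determines, up to a constant in the exponent, how closely an efficient compiler can approach the best such execution.

We consider programs of contractions, reductions, broadcasts, transposes and element-wise operators, with at most $r$ loop axes per operator, running on $P$ processors. The cost is a weighted sum, over operators and tensors, of the work or traffic of the busiest processor. For fixed $r$, we give a polynomial-time algorithm that selects layouts, conversions and recomputations within a factor $O((\log P)^{2r-2})$ of every execution. This factor does not depend on program size, fan-out or tensor extents. Conversely, for $r\ge4$ and infinitely many fixed $P$, approximating the optimum within some factor $\Omega((\log P/\log\log P)^{r-3})$ is NP-hard.

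For each fixed dataflow graph, the algorithm loses only a constant factor. It follows that fusion and rectangular tiling attain the minimum scratchpad traffic of every fixed graph up to a constant factor, when arithmetic is free and the scratchpad is enlarged by a constant factor.

## 1 Introduction

Much of the running time of a machine learning model is spent moving data. Compilers control this movement by giving each tensor a layout, which determines the processing element that holds each part of it. Eisenhofer, Jia, Kroening and Pupyrev [1] formalized the task as **Layout Selection**: given a menu of layouts for every tensor, minimize operator costs plus conversion costs. They proved it inapproximable for general cost tables and gave two exact algorithms.

Their optimum is relative to the menu, and it assumes that each operator runs once, in one configuration. Their experiments also show that it can lose on hardware, mainly because the objective misses the transfers that arise after tiling. This leaves a more basic question. Can a compiler that reasons about whole tensors compete with *every* way of executing the scalar operations of the program?

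### 1.1 Layout Selection with Recomputation

Consider an $N\times N$ tensor $T_{ij}=\exp(u_iv_j)$ on $P\le N$ processors. Suppose one consumer wants $T$ partitioned by rows and another wants it partitioned by columns. A conversion moves about $N^2/P$ words per processor. Alternatively, each processor can load the $2N$ words of $u$ and $v$ and evaluate both its rows and its columns. This doubles the arithmetic for $T$ and removes the conversion.

In a deep program, recomputing a tensor creates new demands on its inputs, which can in turn be converted or recomputed. An unrestricted execution may also hold an irregular region of a tensor, receive part of it, and recompute the rest. A guarantee against all executions must account for these mixtures along arbitrarily long chains of operators.

### 1.2 Our Contributions

We compare unrestricted executions with *plans*, which use only processor-grid layouts and convert or recompute whole tensors. Throughout, the number $r$ of loop axes per operator is fixed and $m$ is the number of operators. Our results are as follows.

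1. **An algorithm that competes with all executions.** In polynomial time, one can find a plan within a factor $O(\min\{m,(\log P)^{2r-2}\})$ of the optimum (Theorem 4).
2. **Lower bounds of the same form.** For $r\ge4$ and weighted costs, no polynomial-time algorithm achieves a factor $o((\log P/\log\log P)^{r-3})$ unless $\mathsf P=\mathsf{NP}$, whatever layouts it uses (Theorem 2). Plans lose a power of $\log P$ even with unlimited search (Theorem 3).
3. **Optimality of fusion and tiling.** With free arithmetic and a scratchpad larger by a constant factor, tiled and fused kernels attain the minimum number of transfers up to a constant factor. Both constants depend only on the dataflow graph (Theorem 6).

The main tool, Lemma 1, replaces the irregular region executed by one processor with a random grid layout. It does so without increasing, by more than a constant factor in expectation, what the processor pays at any earlier point of the program.

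## 2 A Mathematical Formulation

Logarithms are binary. The notation $O_r(\cdot)$ hides factors that depend only on $r$.

*Tensors, operators, and programs.* A program is an acyclic dataflow graph with $m$ operators, each producing one tensor. Operators and tensors are both called *nodes*. A node $v$ has a set $I_v$ of at most $r$ axes, where $r\ge1$ is the *rank* of the program. Axis $i$ has extent $N_i$, and
$$X_v=\prod_{i\in I_v}\{0,\dots,N_i-1\}.$$
Points of $X_v$ are *iterations* for an operator and *elements* for a tensor.

The output $t$ of an operator $o$ has axes $I_t\subseteq I_o$. The other axes of $o$ are *reduced*. The *fiber* of $y\in X_t$ consists of the iterations that restrict to $y$. Each contributes one term to $y$, and the terms are combined by an associative and commutative operation.

The operator reads each input $t'$ through an injective, extent-preserving map $\varphi:I_{t'}\to I_o$: iteration $x$ reads element $x\circ\varphi$. An operator without inputs is a *source*. It has no reduced axes, and executing one of its iterations means loading an input element.

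*Executions.* An execution $S$ gives each processor $z$ a set $S_v(z)\subseteq X_v$ for every node $v$. For an operator, these are the iterations that $z$ evaluates. For a tensor, they are the elements for which $z$ pays to communicate. We require:

- **(E1)** Every iteration is evaluated by at least one processor.
- **(E2)** If an iteration evaluated by $z$ reads or contributes to $y\in X_t$, then either $y\in S_t(z)$ or $z$ evaluates the whole fiber of $y$.

Every actual schedule of the scalar operations satisfies these conditions once useless work is removed. To see this, let $S_t(z)$ consist of the elements for which $z$ sends or receives a value or partial sum. We assume no load balance and put no limit on repetition.

*Costs.* Each node has a rational weight $c_v\ge0$, the cost of one iteration or one communicated element. Define
$$
\operatorname{cost}(S)=\sum_v c_v\max_z|S_v(z)|,\qquad
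\operatorname{load}(S)=\max_z\sum_v c_v|S_v(z)|.
$$
The cost models a machine that synchronizes after every node. The load is at most the cost, and is a lower bound on time even without synchronization.

> **Problem (Unrestricted Layout Selection).** Given a weighted program and $P$ processors, find the minimum cost $\mathrm{OPT}$ of an execution. Numbers are written in binary.

We assume that $P=2^n$ with $n\ge1$ and that all extents are powers of two. This changes the guarantees only by constant factors. Rounding $P$ down and merging processors in pairs loses a factor $2$. If extents are rounded up, an execution pulls back along $x_i\mapsto x_i\bmod N_i$ with a loss of $2^r$. An execution of the padded program restricts to one of the original.

### 2.1 Layouts and Plans

*Layouts.* Divide the $n$ bit positions of a processor number into $r$ consecutive, possibly empty *fields*. A *layout* $\lambda$ of $v$ chooses such a division and gives distinct fields to some axes of $v$. Layouts that give every axis the same bits are identified. Each node has at most
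$$\Lambda=(n+1)^{r-1}(r+1)^r$$
layouts.

Suppose axis $i$ receives $k_i$ bits. The *block* of processor $z$ consists of the points $x$ such that each $x_i$ is congruent, modulo $2^{k_i}$, to the corresponding field of $z$. The blocks cover $X_v$, and any two are equal or disjoint. The largest belongs to processor $0$ and has size
$$\operatorname{vol}(v,\lambda)=\prod_{i\in I_v}\lceil N_i/2^{k_i}\rceil .$$
The *price* of $(v,\lambda)$ is $c_v\operatorname{vol}(v,\lambda)$. Reversing the bits of every index turns the blocks into contiguous rectangular tiles.

A layout of an operator is *splitting* if some reduced axis receives a bit. For an operator $o$ with output $t$, let $\Gamma_o$ consist of all splitting layouts, together with the non-splitting layouts satisfying $\operatorname{vol}(t,\lambda|_{I_t})=\lceil |X_t|/P\rceil$.

*The layout graph.* The vertices of the layout graph are the pairs $(v,\lambda)$. Its arcs record what a block depends on:

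- $(o,\lambda)\to(t,\lambda\circ\varphi)$ whenever $o$ reads $t$ through $\varphi$;
- $(t,\lambda)\to(o,\lambda)$ when $o$ produces $t$, where the reduced axes receive no bits.

*Plans.* A plan selects a *primary* vertex $(o,\lambda_o)$ with $\lambda_o\in\Gamma_o$ for every operator, and a set $\mathcal R$ of tensor vertices, called *conversions*. If $\lambda_o$ is splitting, then $\mathcal R$ must contain the *output vertex* $(t,\lambda_o|_{I_t})$.

A vertex is *active* if it can be reached from a primary vertex without following an arc out of $\mathcal R$. The price of the plan is the total price of $\mathcal R$ and of the active operator vertices.

A plan defines an execution whose cost is at most its price. Each processor evaluates its blocks of the active operator vertices and communicates its blocks of the vertices in $\mathcal R$. The primary vertices give (E1). The arcs and the rule for splitting layouts give (E2).

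If only primary operator vertices are active, a plan is a layout assignment in the sense of [1], with each conversion paid once per distinct layout. Any further active operator vertices are recomputations.

The price also covers the senders, up to an absolute constant. A splitting primary pays for its output block. A non-splitting primary has an output block no larger than the volume of any conversion of that tensor. Passing each element along a path through the processors concerned takes $O(1)$ words per element on each of them.

## 3 Theoretical Considerations

One lemma underlies both the hardness result and the algorithm. Fix an execution, an operator $o$ with output $t$, and a processor $z$ with $|S_o(z)|\ge|X_o|/P$. Such a processor exists by (E1).

An *axis map* for a node $v$ is a partial, injective, extent-preserving map $\sigma$ from $I_v$ to $I_o$. There are at most $(r+1)^r$ of them. For $x\in X_o$, the corresponding *slice* is
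$$\{y\in X_v: y_i=x_{\sigma(i)}\text{ for all }i\in\operatorname{dom}\sigma\}.$$
Let $f_{v,\sigma}(x)$ be the fraction of this slice that lies in $S_v(z)$. A layout $\lambda$ of $o$ induces a layout $\lambda\sigma$ of $v$, which gives no bits to axes outside $\operatorname{dom}\sigma$.

A *backward path* is a sequence $o=o_0,t_1,o_1,\dots,t_j,o_j$, with $j\ge0$, in which $o_{i-1}$ reads $t_i$ through a specified map and $o_i$ produces $t_i$. It equips each of its nodes with an axis map. Start from the identity, compose with the map of each read, and leave the reduced axes of each producer unmapped. The paths from $(o,\lambda)$ to operator vertices of the layout graph are exactly the backward paths, with node $v$ in layout $\lambda\sigma$.

**Lemma 1.** *Let $\gamma=2\cdot4^r$. There is a random pair $(x,\lambda)\in S_o(z)\times\Gamma_o$ with the following properties.*

*(a) For every outcome and every backward path, with its axis maps,*
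$$f_{t_1}(x)+\dots+f_{t_j}(x)+f_{o_j}(x)\ge1 .$$

*(b) For every node $v$ and axis map $\sigma$,*
$$\mathbb E\big[f_{v,\sigma}(x)\operatorname{vol}(v,\lambda\sigma)\big]\le\gamma\,|S_v(z)| .$$

*(c) $\mathbb E\big[\mathbf 1\{\lambda\text{ is splitting}\}\operatorname{vol}(t,\lambda|_{I_t})\big]\le\gamma\,|S_t(z)|$.*

*(d) If $S_t(z)$ is empty, then $\lambda$ is non-splitting, and the reduced coordinates of $x$ are uniform and independent of $\lambda$.*

Part (a) says that every dependency is either communicated or recomputed. Part (b) says that the random layout can imitate these choices at comparable expense. The constant does not depend on the length of the path. The proof is in Appendix A.

### 3.1 Computational Hardness

The reductions in [1] choose operator cost tables. Here we can choose only a program and one weight per node, and the reduction must be sound against all executions.

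**Theorem 2.** *For every $r\ge4$ there is $\delta_r>0$ such that, for infinitely many fixed $P$, it is NP-hard to approximate $\mathrm{OPT}$ on weighted programs of rank $r$ within a factor*
$$\delta_r\left(\frac{\log P}{\log\log P}\right)^{r-3}.$$

*Proof.* We use the theorem of Dinur, Guruswami, Khot and Regev [2] in its gap form. Fix $K\ge3$ and $\varepsilon>0$. Consider $K$-uniform hypergraphs with positive vertex weights $\pi_v$ summing to $1$, and let $\tau$ be the minimum weight of a vertex cover. It is NP-hard to distinguish $\tau\le1/(K-1)+\varepsilon$ from $\tau\ge1-\varepsilon$.

*Parameters.* Put $q=r-2$ and let $n$ be a large power of two. Let $s$ be the least power of two with $2^{s/4}\ge4\gamma(n+1)^{3q}$. Then $s=O_r(\log n)$, and $s$ divides $n$.

Let $\mathcal A$ be the set of non-decreasing sequences $(a_1,\dots,a_q)$ of multiples of $s$ in $[0,n]$, and put $G=|\mathcal A|$. The *level* of a sequence is its sum. Let $L$ be a most frequent level, and let $a^1,\dots,a^K$ be its sequences. Since $G\ge(n/s)^q/q!$ and there are at most $qn/s+1$ levels,
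$$K=\Omega_r\big((n/\log n)^{r-3}\big).$$
Also $2^{s/4}\ge4\gamma G^3$.

*Construction.* All extents equal $P$, and axes are named $0,1,\dots,q+1$. Add a dummy vertex $\star$ with $\pi_\star=1$. Every vertex $v$, including $\star$, gets an input vector on axis $0$. The vector and its source both have weight $\pi_v/P$.

For $a\in\mathcal A$ and $1\le j\le q$, define
$$
(T_j,\alpha_j)=\begin{cases}
(\{1,\dots,j\},\ a_j)&\text{if $a$ has level at most }L,\\
(\{j+1,\dots,q+1\},\ n-a_j)&\text{otherwise.}
\end{cases}
$$
The sets $T_j$ are nested. The *chain* $(v,a)$ has one tensor on the axes $\{0\}\cup T_j$ for each $j$. Each is a broadcast of the next smaller one, and the smallest is a broadcast of the vector of $v$. The broadcasts have weight zero. Tensor $j$ is weighted so that all its elements together cost $\pi_v2^{\alpha_j+3s/4}$.

Create the chains $(v,a^h)$ for all original vertices $v$ and all $h$. Create the chains $(\star,a)$ for all $a$ of level different from $L$.

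For each hyperedge $(v_1,\dots,v_K)$, create an operator of weight zero on all $r$ axes. It reads the largest tensor of each chain $(v_h,a^h)$ and of each chain of $\star$. Thus it reads exactly one chain for each $a\in\mathcal A$. It reduces axis $0$, and its output has weight $1$.

Consider a layout of this operator with $k_0=0$ and $k_1+\dots+k_{q+1}=n$. Put $u_j=k_1+\dots+k_j$. In the induced layout, tensor $j$ of chain $(v,a)$ has price
$$\pi_v\,2^{3s/4}\,2^{\pm(a_j-u_j)},$$
with the plus sign exactly when $a$ has level at most $L$. This has two consequences.

- **(i)** If $u=a^h\ne a$, some tensor of the chain has price at most $\pi_v2^{-s/4}$. Indeed, if $a$ has level at most $L$, then $u_j\ge a_j+s$ for some $j$. Otherwise $a_j\ge u_j+s$ for some $j$.
- **(ii)** If $\|u-a\|_\infty\le s/2$, every tensor of the chain has price at least $\pi_v2^{s/4}$.

*Completeness.* Take a cover of weight $\tau$. Give every source and broadcast the primary layout that puts all bits on axis $0$. These vertices depend only on each other and have total price $2/P$.

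For a hyperedge, choose $h$ with $v_h$ in the cover. Give its operator consecutive fields on axes $1,\dots,q+1$ with prefix sums $a^h$. Recompute the chain $(v_h,a^h)$ down to its source. The source is reached in the layout with no bits, so this costs $\pi_v$ once for each cover vertex $v$.

Stop each other chain by a conversion supplied by (i). A chain is used with at most $K$ layouts of hyperedge operators, so these conversions cost at most $K(K+G)2^{-s/4}\le1/K$. For large $n$ we obtain $\mathrm{OPT}\le\tau+2/K$.

*Soundness.* Take an execution of cost $T<1/2$. No element of a hyperedge output is communicated, since that would cost $1$.

Let $\pi_v\beta_v$ be the part of the cost due to the source, vector and chains of $v$. Then $\sum_v\pi_v\beta_v\le T$, and in particular $\beta_\star<1/2$. We claim that the vertices with $\beta_v\ge1/2$ form a cover.

Suppose they miss a hyperedge, and apply Lemma 1 to its operator. By (d) and the definition of $\Gamma_o$, the random layout has $k_0=0$ and uses all $n$ bits. Round its prefix sums to the nearest multiples of $s$, breaking ties upward. This gives some $a\in\mathcal A$, and hence a chain $(v,a)$ read by the operator.

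Apply (a) to the path through this chain to the source. Conditioned on $\lambda$, the coordinate $x_0$ is uniform. The terms for the vector and the source therefore have total conditional expectation at most $\beta_v<1/2$. So the terms $f_g(x)$ for the tensors $g$ of the selected chain have total conditional expectation above $1/2$.

Now use (ii), and then (b). Summing over all tensors $g$ in all chains read by the operator, and writing $v(g)$ for the vertex of the chain, we get
$$
\frac{2^{s/4}}2
\le\sum_g\frac{c_g}{\pi_{v(g)}}\,\mathbb E\big[f_g(x)\operatorname{vol}(g,\lambda\sigma_g)\big]
\le\gamma\Big(\beta_\star+\sum_{h=1}^K\beta_{v_h}\Big)
<\frac{\gamma(K+1)}2 .
$$
This contradicts the choice of $s$. Hence $\tau\le2T$. Since $\tau\le1$, it follows that $\mathrm{OPT}\ge\tau/2$ in all cases.

With $\varepsilon=1/(2K)$, it is NP-hard to distinguish $\mathrm{OPT}\le4/K$ from $\mathrm{OPT}>1/3$. $\square$

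Theorem 2 limits efficient search. The next result limits plans themselves and needs no complexity assumption.

**Theorem 3.** *Let $r\ge4$ and $h=\lfloor r/2\rfloor$. For infinitely many $P$ there is a weighted program of rank at most $r$, with $m=\Theta_r\big((\log P/\log\log P)^{h-1}\big)$ operators, on which the execution defined by any plan costs $\Omega_r(\sqrt m)\cdot\mathrm{OPT}$.*

*Proof.* Let $L$ be a large power of two. Put
$$K=L^{h-1},\qquad D=(h+2)\log(2K),\qquad b=DhL,\qquad P=K4^b .$$
Then $L=\Theta_r(\log P/\log\log P)$. Consider the $K$ vectors
$$k=D\,\big(a_1,\dots,a_{h-1},\,hL-\textstyle\sum_i a_i\big),\qquad a_i\in\{0,\dots,L-1\}.$$
Each has sum $b$, and distinct ones satisfy $\sum_i\max(k_i,k_i')\ge b+D$.

All extents equal $P$. For each $k$, create an element-wise operator $o_k$ of weight zero with $2h$ axes, and write $k_{h+i}=k_i$. It reads a common input $U$ on its first $h$ axes, a common input $V$ on its last $h$ axes, and a private input vector on each axis.

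Every input has the same weight as its source. All of $U$ costs $2^b$, and so does all of $V$. All of the private vector on axis $i$ of $o_k$ costs $2^{k_i}/K$. There are $m=\Theta_r(K)$ operators.

Give each $o_k$ its own $4^b$ processors, cut its axis $i$ into $2^{k_i}$ equal parts, and let every processor load what it reads. This shows $\mathrm{OPT}\le2+2h$.

In a plan, processor $0$ evaluates a product set containing at least a $1/P$ fraction of each $o_k$. Write the relative length of its side $i$ as $e_{k,i}2^{-k_i}$, so that $\prod_ie_{k,i}\ge1/K$. Let $T$ be the cost of the execution. We may assume $T\le K$.

The private vectors give $T\ge K^{-1}\sum_{k,i}e_{k,i}$. Hence at least $K/2$ operators have $e_{k,i}\le2T$ for all $i$. For each of these, the part of $U$ or the part of $V$ that processor $0$ reads costs at least $K^{-1/2}$. By symmetry, suppose this is the part of $U$ for at least $K/4$ of them.

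Two such parts intersect in a set of cost at most $(2T)^h2^{-D}\le K^{-2}$. By inclusion–exclusion, their union costs at least $\sqrt K/4-1$. Thus $T\ge\sqrt K/4-1$. $\square$

### 3.2 A Near-Optimal Algorithm

**Theorem 4.** *For every fixed $r\ge1$ there are a constant $C_r$ and a deterministic polynomial-time algorithm with the following guarantee. Given a weighted program of rank $r$ with $m$ operators, and $P$ processors, it returns a plan such that every execution $S$ satisfies*
$$
\operatorname{price}\le C_r(\log P)^{2r-2}\operatorname{cost}(S)
\qquad\text{and}\qquad
\operatorname{price}\le C_r\,m\operatorname{load}(S).
$$

The algorithm rounds fractional plans. Let $y$ assign a non-negative number to every vertex of the layout graph, and define its price as $\sum_uy_u\operatorname{price}(u)$. We say that $y$ *serves $(o,\lambda)$ to degree $p$* if both of the following hold:

- For every path from $(o,\lambda)$ to an operator vertex $u$, including the trivial path, $y_u$ plus the sum of $y$ over the tensor vertices of the path is at least $p$.
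- If $\lambda$ is splitting, then $y$ is at least $p$ on its output vertex.

These constraints are linear in $(y,p)$, and a shortest-path computation finds a violated one. Linear programs over them are therefore solvable in polynomial time.

**Lemma 5.** *Fix a primary vertex for every operator. If $y$ serves each of them to degree $1$, then a plan of price at most that of $y$ can be found in polynomial time.*

*Proof.* Let $d(u)$ be the minimum, over paths from a primary vertex to $u$, of the sum of $y$ over the tensor vertices strictly before $u$. Set $d(u)=\infty$ if there is no such path.

Choose $\theta$ uniformly in $[0,1)$. Put a tensor vertex $u$ in $\mathcal R$ if $d(u)\le\theta<d(u)+y_u$. Also add the output vertices of splitting primaries, all of which have $y_u\ge1$. Every tensor vertex $u$ belongs to $\mathcal R$ with probability at most $y_u$.

Every active vertex has $d(u)\le\theta$. This follows by induction along paths, since an active tensor vertex outside $\mathcal R$ has $d(u)+y_u\le\theta$. An operator vertex satisfies $d(u)+y_u\ge1$, so it is active with probability at most $y_u$.

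The expected price is thus at most the price of $y$. Only polynomially many thresholds give different plans, and we try them all. $\square$

*Proof of Theorem 4.* We construct two plans and return the cheaper. For the analysis, fix $S$. For each operator $o$, fix a processor $z_o$ and a random pair $(x_o,\lambda_o)$ as in Lemma 1.

*The first plan.* Introduce variables $p_{o,\lambda}\ge0$ for $\lambda\in\Gamma_o$, with $\sum_\lambda p_{o,\lambda}=1$ for every $o$. Minimize the price of a vector $y$ that serves every $(o,\lambda)$ to degree $p_{o,\lambda}$.

To bound the optimum of this linear program, let $B_v=\max_z|S_v(z)|$ and set
$$
p_{o,\lambda}=\Pr[\lambda_o=\lambda],\qquad
y_{(v,\mu)}=\frac{\gamma B_v}{\operatorname{vol}(v,\mu)} .
$$
For each fixed $\lambda$, Lemma 1(b) gives
$$\mathbb E\big[\mathbf 1\{\lambda_o=\lambda\}\,f_{v,\sigma}(x_o)\big]\le y_{(v,\lambda\sigma)} .$$
Multiply the inequality of Lemma 1(a) by $\mathbf 1\{\lambda_o=\lambda\}$ and take expectations. This proves every path constraint. Lemma 1(c) proves the constraints on output vertices.

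The solution is therefore feasible. Each node has at most $\Lambda$ layouts, so its price is at most $\gamma\Lambda\sum_vc_vB_v=\gamma\Lambda\operatorname{cost}(S)$.

Now take an optimal solution $(p,y)$. For each operator, select a layout with $p_{o,\lambda}\ge1/\Lambda$. The vector $\Lambda y$ serves all selected vertices to degree $1$. Lemma 5 gives a plan of price at most
$$\gamma\Lambda^2\operatorname{cost}(S)=O_r\big((\log P)^{2r-2}\big)\operatorname{cost}(S).$$

*The second plan.* Let $D(o,\lambda)$ be the minimum price of a vector serving the single vertex $(o,\lambda)$ to degree $1$. For each operator, select a layout in $\Gamma_o$ minimizing $D(o,\lambda)$. Add the corresponding optimal vectors and apply Lemma 5.

To bound $D(o,\lambda_o)$, set
$$y_{(v,\mu)}=\sum_{\sigma:\ \lambda_o\sigma=\mu}f_{v,\sigma}(x_o),$$
and add $1$ on the output vertex if $\lambda_o$ is splitting. By Lemma 1(a), this vector serves $(o,\lambda_o)$ to degree $1$. By (b) and (c), its expected price is at most
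$$\gamma\big((r+1)^r+1\big)\sum_vc_v|S_v(z_o)|=O_r(1)\operatorname{load}(S).$$
The minimum of $D(o,\lambda)$ is no larger. Summing over the $m$ operators proves the second bound. $\square$

For a fixed dataflow graph, $m$ is a constant. The algorithm then determines both the optimal cost and the optimal load up to a constant factor, uniformly in the extents, the weights and $P$.

## 4 From Layouts to Tiling and Fusion

The experiments in [1] attribute most of the cost-model error to transfers between device memory and the scratchpad. Theorem 4 also bounds the volume of these transfers, because the phases of a sequential schedule can play the role of processors.

We use the model of Hong and Kung [3], with an arbitrary order of summation. The scratchpad holds $M$ words and is initially empty. Inputs start in an unbounded slow memory, and we assume that each input tensor is read by some operator. All tensors without consumers must end in slow memory.

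A step can load or store a word, discard one, evaluate an iteration whose operands are in the scratchpad, or combine two disjoint partial sums held there. Only loads and stores cost anything, and recomputation is unlimited.

A *tiled fused kernel* computes one tensor by looping over the blocks of a layout of its operator. For each block, it loads rectangular blocks of stored tensors and recomputes everything in between on the scratchpad.

**Theorem 6.** *Consider a program of rank $r$ with $m$ operators and $\ell$ operands in total. Suppose it can be executed with $Q$ transfers on a scratchpad of $M$ words. Then at most $m$ tiled fused kernels execute it with $O_r(m^2Q)$ transfers on a scratchpad of $O_r(mM+\ell)$ words.*

*Proof.* Delete all work that does not lead to a complete value, and empty the scratchpad at the end. Put $M_0=\min(M,Q)$. Cut the schedule into $\lceil Q/M_0\rceil$ phases of at most $M_0$ transfers each. Add empty phases until their number is a power of two $P\ge2$. Then $PM_0\le4Q$.

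For phase $z$, let $S_t(z)$ contain every element whose value or partial sum is transferred during the phase, or is in the scratchpad at its beginning or end. These sets have total size at most $3M_0$. For a source $o$ with output $t$, put $S_o(z)=S_t(z)$. For any other operator, let $S_o(z)$ be the iterations evaluated in the phase.

Every iteration is needed for the final outputs, so (E1) holds. If $y\notin S_t(z)$, no value or partial sum of $y$ enters or leaves the phase. If the phase reads $y$ or contributes to it, it must therefore evaluate its whole fiber. This is (E2).

Give weight $1$ to tensors and sources, and weight $0$ to the other operators. The load is at most $6M_0$, so Theorem 4 yields a plan of price $M'=O_r(mM_0)$.

In topological order, run a kernel for every non-input tensor that has no consumer or occurs in $\mathcal R$. The kernel visits the at most $P$ distinct blocks of the primary layout of its operator. For each, it follows the layout graph until it meets a conversion or a source, and loads those blocks. They contain at most $M'$ words. It then evaluates the outputs of the block one at a time, depth first, using $O(m+\ell)$ additional words.

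These loads total at most $mPM'$. A splitting kernel accumulates its output in slow memory with at most $2PM'$ transfers, since its output vertex lies in $\mathcal R$. A non-splitting kernel stores $|X_t|$ words. This is at most $PM'$ if $t$ occurs in $\mathcal R$, and at most $Q$ if $t$ has no consumer. The total is $O(mPM'+mQ)=O_r(m^2Q)$. $\square$

## 5 Threats to Validity

*Internal validity.* The results are asymptotic and have not been tested on hardware. The constants $C_r$ grow as $r^{O(r)}$, so the worst-case factors are too large to predict performance on a particular machine.

*External validity.* Operands must be indexed by distinct loop axes. Sliding windows, slices, diagonals and data-dependent indexing are not covered. The programs in Theorems 2 and 3 use non-uniform weights, including weight zero for some operators. Theorem 3 exploits the fact that all operators of a plan share processor $0$. Theorem 2 has no such restriction.

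*Construct validity.* We count words and iterations, and ignore latency, strides and network topology. Inputs are priced per loaded copy, and the parallel model has no hard memory limit. Competing executions may reorder sums and repeat work, but may not code messages or rewrite the program algebraically. Theorem 6 does not bound the extra arithmetic.

## 6 Related Work

*Layout selection and sharding.* The formulation that we extend is due to Eisenhofer et al. [1], who list joint layout and tiling decisions as future work. GSPMD [4], Alpa [5], EinDecomp [6] and SMART-Sharding [7] propagate or search over grid shardings. Where these systems claim optimality, it is within a prescribed search space. Theorem 4 compares such a space with all executions.

*Communication lower bounds.* The division into phases in Theorem 6 is due to Hong and Kung [3]. Irony, Toledo and Tiskin [8] applied projection inequalities to parallel matrix multiplication. Christ et al. [9] extended this approach to general loop nests. Dinh and Demmel [10] proved that rectangular tiles are optimal for a single projective loop nest with arbitrary extents.

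The closest work on programs with several statements is by Kwasniewski et al. [11] and Ziogas et al. [12]. They derive I/O bounds and schedules by enumerating groups of statements to fuse. Tight bounds that allow recomputation are also known for particular computations, such as Strassen's algorithm [13] and attention [14]. We know of no earlier polynomial-time algorithm for general tensor programs with a guarantee against redundant executions that is independent of program size, nor of an analogue of Theorem 2.

*Techniques.* Minimum cuts have been used to choose replicated gates in circuits [15] and recomputed tensors in automatic differentiation [16]. Lemma 5 is this standard argument applied to the layout graph. Selecting a variable of value at least $1/\Lambda$ is Hochbaum's rounding rule [17].

Bollobás and Thomason [18] showed that every body can be replaced by a box of equal volume with no larger coordinate projections; see [19] for the entropy viewpoint. Lemma 7 below is a randomized variant that preserves arbitrary weights on the projections, which we need when a tensor is partly received and partly recomputed. Its use of successive conditional distributions follows Knothe [20].

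## 7 Conclusions

For tensor programs of fixed rank, a compiler can decide on grid layouts and whole-tensor recomputation in polynomial time and come within a polylogarithmic factor of every execution. For weighted programs of rank $r\ge4$, the best such factor is $(\log P)^{\Theta(r)}$, unless $\mathsf P=\mathsf{NP}$. For a fixed dataflow graph the loss is constant. With free arithmetic and a larger scratchpad, this carries over to tiling and fusion.

*Future directions.* The exact exponent lies between $r-3$ and $2r-2$ and remains open. It would also be useful to remove the dependence on $m$ from Theorem 6, and to treat convolutions, whose halos grow under recomputation.

## Appendix A. Proof of Lemma 1

We first attach a grid to every point of an arbitrary set.

**Lemma 7.** *Let $X=\prod_{i=1}^d\{0,\dots,N_i-1\}$, where the $N_i$ are powers of two. Let $A\subseteq X$ satisfy $|A|\ge|X|/(2P)$. Each $x\in A$ can be given integers $0\le k_i(x)\le\log N_i$, with sum $\min(n,\log|X|)$, so that the following holds. For every set $J$ of axes and every non-negative function $g$ of the coordinates in $J$,*
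$$
\frac1{|A|}\sum_{x\in A}g(x_J)\prod_{i\in J}\frac{N_i}{2^{k_i(x)}}\ \le\ 2\cdot4^d\sum_yg(y).
$$

*Proof.* Let $\kappa_i(x)$ be the probability that a uniform point of $A$ has coordinate $i$ equal to $x_i$, given that its earlier coordinates are $x_1,\dots,x_{i-1}$. Set it to zero if that prefix does not occur. For $x\in A$, put $p_i=N_i\kappa_i(x)$. Then
$$\prod_i\kappa_i(x)=\frac1{|A|},\qquad\prod_ip_i=\frac{|X|}{|A|}\le2P .$$

Start with $k_i'=\lceil\log\max(1,p_i)\rceil$, which lies between $0$ and $\log N_i$. If the sum is below the required value, raise entries within these limits. If it is above, the required value is $n$, and we lower entries until the sum is $n$. Call the result $k(x)$.

Raising entries only shrinks the products in the lemma. Lowering them enlarges any such product by a factor of at most
$$
\frac{2^{\sum_ik_i'}}P\ \le\ 2^{d+1}\prod_i\frac{\max(1,p_i)}{p_i}\ =\ 2^{d+1}\prod_i\max(1,1/p_i).
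$$
The right side is at least $1$, so it bounds the enlargement in both cases. Moreover,
$$\frac{N_i}{2^{k_i'}}\max(1,1/p_i)\le\frac{N_i}{p_i}=\frac1{\kappa_i(x)}.$$
Multiplying these bounds and using $1/|A|=\prod_i\kappa_i(x)$ gives
$$
\frac1{|A|}\prod_{i\in J}\frac{N_i}{2^{k_i(x)}}\ \le\ 2^{d+1}\prod_{i\notin J}\max\big(\kappa_i(x),\,1/N_i\big).
$$

Fix $y$, and sum the right side over all $x\in X$ with $x_J=y$. Sum over the coordinates outside $J$ from last to first. The factor for $i$ depends only on $x_1,\dots,x_i$, and its sum over $x_i$ is at most $2$. The total is therefore at most $2^{d+1}2^d$. Multiplying by $g(y)$ and summing over $y$ proves the lemma. $\square$

*Proof of Lemma 1.*

*The random pair.* Let $Y$ be the set of elements of $t$ whose entire fiber lies in $S_o(z)$. There are two cases.

1. *The fibers of $Y$ make up at least half of $S_o(z)$.* Then $|Y|\ge|X_t|/(2P)$. Apply Lemma 7 to $Y\subseteq X_t$. Choose $x$ uniformly from the union of these fibers. Use the exponents attached to $x|_{I_t}$ on the axes of $t$, and give the reduced axes no bits.
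2. *Otherwise,* let $A$ be the rest of $S_o(z)$. Then $|A|\ge|X_o|/(2P)$. Apply Lemma 7 to $A\subseteq X_o$, choose $x\in A$ uniformly, and use the exponents attached to $x$.

In either case, $\lambda$ gives consecutive fields of the prescribed lengths to the axes on which Lemma 7 was applied. If fewer than $n$ bits are used, these axes are already cut into single indices. We then append the unused bits to the field of the last such axis, if there is one. This changes no volume.

If $\lambda$ is non-splitting, its output block has $\lceil|X_t|/P\rceil$ elements. Hence $\lambda\in\Gamma_o$.

Let $b_i$ be the side length of the largest block of $\lambda$ along axis $i$. For every $J\subseteq I_o$ and every $g\ge0$,
$$
\mathbb E\Big[g(x_J)\prod_{i\in J}b_i\Big]\le\gamma\sum_yg(y).\tag{1}
$$
In case 2 this is Lemma 7. In case 1, each reduced coordinate is uniform and independent of the rest, and has $b_i=N_i$. Averaging over the reduced coordinates in $J$ and multiplying by their extents amounts to summing $g$ over them. Lemma 7, applied to the resulting function on $J\cap I_t$, gives (1).

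*Part (a).* Fix $x\in S_o(z)$ and walk along the backward path. From the current iteration, move to the element that it reads, and then to a uniformly random iteration in the fiber of that element.

At each node the current point is uniform on the corresponding slice. Indeed, the mapped coordinates are fixed by $x$, and the unmapped ones are independent and uniform. A read preserves this property because it selects distinct coordinates. A move into a fiber adds fresh uniform coordinates.

By (E2), either some visited element lies in its set $S_{t_i}(z)$, or every visited iteration is evaluated by $z$, including the last. The union bound gives (a).

*Part (b).* Let $J$ be the image of $\sigma$, and let $g(x_J)$ count the points of $S_v(z)$ in the slice of $x$. The slices partition $X_v$, so $\sum_yg(y)=|S_v(z)|$. The unmapped axes receive no bits, so
$$f_{v,\sigma}(x)\operatorname{vol}(v,\lambda\sigma)=g(x_J)\prod_{i\in J}b_i .$$
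Now apply (1).

*Part (c).* In case 1 the layout is never splitting. In case 2, condition (E2) gives $x|_{I_t}\in S_t(z)$ for every $x\in A$. Apply (1) with $J=I_t$ and with $g$ the indicator of $S_t(z)$.

*Part (d).* If $S_t(z)$ is empty, then (E2) makes $S_o(z)$ a union of fibers, so case 1 applies. There $\lambda$ is non-splitting and depends only on $x|_{I_t}$, while the reduced coordinates are uniform and independent of $x|_{I_t}$. $\square$
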